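\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Sharp inertia bounds when one operator has a potential]{Sharp inertia bounds for preconditioned forward-backward algorithms when one of the two operators has a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inertial forward-backward algorithms for $0\in(A+B)x$ are usually analysed under a summability condition on the iterates, or under a bound on the inertial parameter $\theta$ to which both operators contribute. We ask what happens when just one of the operators derives from a convex function. We consider step sizes $\lambda\in(0,1]$ and a family of preconditioned algorithms containing those of Lorenz and Pock, Dixit et al., and Alt\i parmak and Karahan. We prove that the exact admissible range of $\theta$ is the same as if that operator were zero. In this range, endpoint included, the algorithms converge weakly and their viscosity versions converge strongly, with no condition on the iterates. For the Lorenz--Pock algorithm with a gradient $B$ we determine the whole convergence region, which is $\theta\le 1/3$ and $\lambda<2(1+\theta)/(1+2\theta)$. We apply the results to convex minimization and to primal-dual image restoration.
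\end{abstract}

\maketitle

\section{Introduction}

Let $A:H\rightarrow 2^{H}$ be a maximal monotone operator on a real Hilbert space $H$, and let $B:H\rightarrow H$. We study the inclusion
\begin{equation}
0\in (A+B)(x),\label{inc}
\end{equation}
whose solution set $\Omega$ is assumed to be nonempty. Throughout, the preconditioner $M$ is a bounded self-adjoint positive operator with bounded inverse, and $B$ is $M$-cocoercive. For a step size $\lambda>0$, the solutions of \eqref{inc} are the fixed points of
\[
J=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B).
\]
When $M=I$, iterating $J$ gives the forward-backward algorithm \cite{lions}.

Alvarez and Attouch \cite{aa} showed that the proximal point algorithm, which is the case $B=0$, tolerates an inertial parameter below $1/3$. Lorenz and Pock \cite{lorenz} then introduced the algorithm
\begin{equation}
y_{n}=x_{n}+\theta_{n}(x_{n}-x_{n-1}),\qquad x_{n+1}=Jy_{n}.\label{LP}
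\end{equation}
They proved weak convergence for nondecreasing $\theta_n\to\theta$ with $1-3\theta>\lambda(1-\theta)^2/2$, that is,
\begin{equation}
\frac{\theta(1+\theta)}{(1-\theta)^{2}}<1-\frac{\lambda}{2}.\label{old}
\end{equation}
The later and more general results in \cite{ac,mfp,mrv} give the same condition for \eqref{LP}; see \cite[Remark 3.7]{mrv}.

Dixit et al.\ \cite{dixit} replaced $Jy_n$ in \eqref{LP} by a normal $S$-iteration. Alt\i parmak and Karahan \cite{ak} added a further evaluation of $J$ and a viscosity step with a contraction $f$. With a constant weight $\alpha\in[0,1]$, all these methods have the form
\begin{equation}
\left\{
\begin{array}{l}
y_{n}=x_{n}+\theta_{n}(x_{n}-x_{n-1}),\\
z_{n}=J^{m-1}\big((1-\alpha)y_{n}+\alpha Jy_{n}\big),\\
x_{n+1}=\beta_{n}f(z_{n})+(1-\beta_{n})Jz_{n},
\end{array}
\right.\label{alg}
\end{equation}
where $m\geq 1$ is an integer and $x_0,x_1\in H$. The algorithm of \cite{ak} is the case $m=2$. That of \cite{dixit} is the case $m=1$, $\beta_n=0$, and it becomes \eqref{LP} for $\alpha=0$.

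The convergence theorem of \cite{ak} assumes $\sum\theta_n\nm{x_n-x_{n-1}}_M<\infty$. (It also lists a positive lower bound on $\beta_n$, which we disregard since it conflicts with $\beta_n\to0$.) For the constant values $\theta_n=1/10$ and $\theta_n=1/2$ used in the experiments there, this assumption already says that $\{x_n\}$ has finite length. In those experiments both $A$ and $B$ have a potential, that is, they are subdifferentials of convex functions. Often only one of them does. In primal-dual methods $B$ is a gradient and $A$ has a skew part, while in variational inequalities $A$ is a normal cone and $B$ need not be a gradient. How much inertia does \eqref{alg} tolerate in these two situations?

Two earlier results are close to this question. If $B$ is \emph{linear} and self-adjoint and $M-\lambda B>0$, then \eqref{LP} is an inertial proximal point algorithm in the metric $M-\lambda B$, so $\theta<1/3$ suffices \cite[Remark 4]{lorenz}. This change of metric is not available for a nonlinear gradient. In continuous time, Attouch and Maing\'e \cite{am} found that the sharp damping condition for $\ddot x+\gamma\dot x+\nabla g(x)+Bx=0$ involves the cocoercive operator $B$ but not the convex function $g$.

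We answer the question as follows. Put
\begin{equation}
\mu=m+\alpha,\qquad K(\kappa)=\frac{\kappa}{\mu}+\frac{\alpha(1-\alpha)}{\mu^{2}}.\label{K}
\end{equation}
For $\lambda\in(0,1]$, Algorithm \eqref{alg} converges for all problems of the given type if and only if
\begin{equation}
\frac{\theta(1+\theta)}{(1-\theta)^{2}}\leq K(\kappa),\label{cond}
\end{equation}
where $\kappa=1$ when $B$ has a potential, and $\kappa=2/\lambda-1$ when $A$ has a potential. These are exactly the thresholds for $B=0$ and for $A=0$, respectively. For \eqref{LP} with $\lambda=1$, either hypothesis raises the bound $\sqrt5-2$ given by \eqref{old} to $1/3$. When $B$ is a gradient, we also show that $\theta=1/3$ remains admissible in \eqref{LP} precisely for $\lambda<8/5$, whereas \eqref{old} forces $\lambda\to0$ as $\theta\to1/3$.

Section 2 collects the tools, and Section 3 contains the convergence and sharpness theorems. Sections 4 and 5 treat convex minimization and image restoration.

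\section{Preliminaries}

We write $\ip{x}{y}_M=\ip{x}{My}$ and $\nm{x}_M^2=\ip{x}{x}_M$. The projection onto the closed convex set $\Omega$ in this norm is denoted by $P^M_\Omega$.

\begin{definition}
\cite{dixit} The operator $B$ is $M$-cocoercive if $\nm{Bx-By}_{M^{-1}}^{2}\leq\ip{Bx-By}{x-y}$ for all $x,y\in H$.
\end{definition}

The proofs use the following \emph{normalization at a point $p\in\Omega$}. We give $H$ the $M$-inner product and drop the subscript. We move the origin to $p$, and replace $A$ and $B$ by $\lambda M^{-1}(A(\cdot+p)+Bp)$ and $\lambda M^{-1}(B(\cdot+p)-Bp)$. Then $A$ is still maximal monotone, and
\begin{equation}
J=(I+A)^{-1}(I-B),\quad 0\in A0,\quad B0=0,\quad \nm{Bx-By}^{2}\leq\lambda\ip{Bx-By}{x-y}.\label{norm}
\end{equation}
If $A$ had a potential, then now $A=\partial g$ with $g\geq g(0)=0$. If $B$ had a potential, then now $B=\nabla h$ is $\lambda$-Lipschitz, with $h$ convex and $h\geq h(0)=0$. We set
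\[
J_\alpha=(1-\alpha)I+\alpha J,\qquad S=J^{m}J_\alpha,\qquad r(x)=\nm{x-Jx}.
\]
Thus $Jz_n=Sy_n$ in \eqref{alg}. We often use the identity
\begin{equation}
\nm{tx+(1-t)y}^{2}=t\nm{x}^{2}+(1-t)\nm{y}^{2}-t(1-t)\nm{x-y}^{2},\qquad t\in\mathbb{R}.\label{id}
\end{equation}

\begin{lemma}\label{av}
\cite{bau} Let $\lambda\in(0,2)$.
\begin{enumerate}
\item[(i)] The mappings $T=J$ and $T=S$ are averaged: for some $\nu>0$ and all $x,y$,
\[
\nm{Tx-Ty}^{2}+\nu\nm{(x-y)-(Tx-Ty)}^{2}\leq\nm{x-y}^{2}.
\]
\item[(ii)] If $r(u_n)\to0$, then all weak cluster points of $\{u_n\}$ lie in $\Omega$. If moreover $\nm{u_n-p}$ converges for every $p\in\Omega$, then $\{u_n\}$ converges weakly.
\end{enumerate}
\end{lemma}

Since $r(J_tx)\leq\nm{J_tx-Jx}+\nm{x-J_tx}=r(x)$ for $t\in[0,1]$, the residual does not increase along the steps which make up $S$. Hence
\begin{equation}
\nm{Sx-x}\leq\mu\, r(x).\label{disp}
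\end{equation}

\begin{lemma}\label{sm}
\cite[Theorem 18.15]{bau} Let $\varphi:H\to\mathbb{R}$ be convex and Fr\'echet differentiable, let $L>0$, and put $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\nabla\varphi$ is $L$-Lipschitz,
\item[(ii)] $2D_\varphi(x,y)\leq L\nm{x-y}^{2}$ for all $x,y$,
\item[(iii)] $2LD_\varphi(x,y)\geq\nm{\nabla\varphi(x)-\nabla\varphi(y)}^{2}$ for all $x,y$,
\item[(iv)] $L\ip{\nabla\varphi(x)-\nabla\varphi(y)}{x-y}\geq\nm{\nabla\varphi(x)-\nabla\varphi(y)}^{2}$ for all $x,y$.
\end{enumerate}
\end{lemma}

The next definition isolates what our convergence proof needs from $S$.

\begin{definition}
Let $\theta\in(0,1)$ and $c=\theta(1+\theta)/(1-\theta)$. We say that $S$ has property $(P_\theta)$ if, after normalization at any $p\in\Omega$, there are $\delta,C>0$ and $\Psi:S(H)\to[0,\infty)$ such that
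\begin{gather}
\nm{Sy}^{2}+c\nm{w}^{2}+\delta\nm{w-v}^{2}+\Psi(Sy)\leq\nm{y}^{2}+c\theta\nm{v}^{2}+\Psi(x),\label{P1}\\
\Psi(Sy)\leq C\big(\nm{y}^{2}-\nm{Sy}^{2}\big)\label{P2}
\end{gather}
whenever $x\in S(H)$, $v\in H$, $y=x+\theta v$ and $w=Sy-x$.
\end{definition}

\section{Main Results}

\begin{theorem}\label{main}
Let $f$ be a $k$-contraction in the $M$-norm, and let $\{\theta_n\}$ be a nonnegative nondecreasing sequence with limit $\theta\in(0,1)$. Assume one of the following:
\begin{enumerate}
\item[(a)] $B$ is the gradient of a convex function, $\lambda\in(0,1]$, and \eqref{cond} holds with $\kappa=1$;
\item[(b)] $A$ is the subdifferential of a proper lower semi-continuous convex function, $\lambda\in(0,2)$, and \eqref{cond} holds with $\kappa=2/\lambda-1$.
\end{enumerate}
Let $\{x_n\}$ be generated by \eqref{alg} with $\beta_n\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\beta_n\to0$ and $\sum\beta_n=\infty$, then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P^M_\Omega f(p)$.
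\item[(ii)] If $\beta_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We normalize at $p\in\Omega$. Steps 1 and 2 establish $(P_\theta)$. The remaining steps use (a) and (b) only through this property.

\textbf{Step 1: Property $(P_\theta)$ in case (a).} Put $\varphi=\frac12\nm{\cdot}^2-h$ and $F=\nabla\varphi=I-B$. Since $\lambda\leq1$, we have $0\leq 2D_\varphi(x,y)\leq\nm{x-y}^2$. So $\varphi$ is convex and Lemma \ref{sm} applies to it with $L=1$. Also $\nm{Jx-Jy}\leq\nm{Fx-Fy}\leq\nm{x-y}$.

Let $u\in H$. From $Fu-Ju\in A(Ju)$, $0\in A0$ and $\ip{Bu}{u}\geq h(u)$ we get
\[
\ip{u-Ju}{Ju}\geq\ip{Bu}{Ju}\geq h(u)+\ip{Bu}{Ju-u}=h(Ju)-D_h(Ju,u).
\]
As $h\geq0$, it follows that
\begin{equation}
\nm{u}^{2}-\nm{Ju}^{2}\geq 2D_\varphi(Ju,u)\geq\nm{Fu-FJu}^{2}\geq r(Ju)^{2}.\label{delay}
\end{equation}
This is the usual inequality for a resolvent, except that the residual is evaluated one step later.

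We claim that the relaxed point $u=J_\alpha y$ satisfies
\begin{equation}
\nm{y}^{2}-\nm{u}^{2}\geq\alpha(2-\alpha)\,r(Ju)^{2}.\label{delay2}
\end{equation}
This is trivial for $\alpha=0$ and follows from \eqref{delay} for $\alpha=1$. Let $0<\alpha<1$, $a=\nm{Fy-Fu}$ and $b=\nm{Fu-FJy}$. Then $b\leq(1-\alpha)r(y)$ and
\[
r(Ju)\leq\nm{Fu-FJu}\leq b+\nm{Jy-Ju}\leq a+b.
\]
Since $Jy-u=\frac{1-\alpha}{\alpha}(u-y)$, Lemma \ref{sm} gives
\[
2D_\varphi(Jy,y)=2D_\varphi(Jy,u)+2D_\varphi(u,y)+2\ip{Fu-Fy}{Jy-u}\geq b^{2}+\frac{2-\alpha}{\alpha}a^{2}.
\]
By \eqref{id} and the first inequality in \eqref{delay},
\begin{align*}
\nm{y}^{2}-\nm{u}^{2}&\geq2\alpha D_\varphi(Jy,y)+\alpha(1-\alpha)r(y)^{2}\\
&\geq\alpha(2-\alpha)\Big(\frac{a^{2}}{\alpha}+\frac{b^{2}}{1-\alpha}\Big)\geq\alpha(2-\alpha)(a+b)^{2},
\end{align*}
which proves \eqref{delay2}.

Now add \eqref{delay2} and the inequalities \eqref{delay} at $u,Ju,\dots,J^{m-1}u$. Every residual that occurs is at least $r(Sy)$, and $m+\alpha(2-\alpha)=\mu^2K(1)$. With $\Psi=\mu^2K(1)r^2$ we therefore have
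\begin{equation}
\nm{Sy}^{2}+\Psi(Sy)\leq\nm{y}^{2},\label{a1}
\end{equation}
and in particular \eqref{P2}.

Write $w=\theta v'+(1-\theta)v''$ with $v'=(Sy-Sx)/\theta$ and $v''=(Sx-x)/(1-\theta)$. By \eqref{id}, Lemma \ref{av}(i) and \eqref{disp},
\begin{align*}
\nm{w}^{2}&=\theta\nm{v'}^{2}+(1-\theta)\nm{v''}^{2}-\frac{\theta}{1-\theta}\nm{w-v'}^{2}\\
&\leq\theta\nm{v}^{2}+\frac{\mu^{2}}{1-\theta}r(x)^{2}-\theta\nu\nm{v'-v}^{2}-\frac{\theta}{1-\theta}\nm{w-v'}^{2}.
\end{align*}
The sum of the last two terms is at most $-\delta'\nm{w-v}^2$ for some constant $\delta'>0$. Condition \eqref{cond} says that $c/(1-\theta)\leq K(1)$. So multiplying by $c$ and adding \eqref{a1} gives \eqref{P1}.

\textbf{Step 2: Property $(P_\theta)$ in case (b).} For $u\in H$ put $q(u)=u-Bu-Ju\in\partial g(Ju)$. By \eqref{norm},
\[
\nm{u}^{2}-\kappa\nm{Bu}^{2}\geq\nm{u-Bu}^{2}=\nm{Ju+q(u)}^{2}\geq\nm{Ju}^{2}+2g(Ju).
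\]
To compute $Sy$, one evaluates $J$ at $u_0=y$, $u_1=J_\alpha y$ and $u_i=Ju_{i-1}$ for $2\leq i\leq m$; then $Sy=Ju_m$. Give these points the weights $\omega_0=\alpha$ and $\omega_i=1$ for $i\geq1$. The last inequality and \eqref{id} yield
\begin{equation}
\nm{y}^{2}-\nm{Sy}^{2}\geq\kappa\sum_{i=0}^{m}\omega_i\nm{Bu_i}^{2}+\alpha(1-\alpha)r(y)^{2}+2g(Sy).\label{b1}
\end{equation}
With $\tau=(1-\theta)/\mu$, we shall show that
\begin{equation}
\sum_{i=0}^{m}\omega_i\nm{Bu_i}^{2}\geq\tau\big(\nm{w}^{2}-\theta\nm{v}^{2}\big)+\frac{3\theta\tau}{4m}\nm{w-v}^{2}+2(1-\theta)\big(g(Sy)-g(x)\big).\label{b2}
\end{equation}
Here $g(x)$ is finite because $x\in S(H)$. Put $t_0=\theta+\tau$ and $t_i=\theta+(i+\alpha)\tau$ for $i\geq1$, and define
\[
\xi_i=\frac{Ju_i-x}{t_i},\qquad c_i=\frac{(i+\alpha)\tau}{t_i}\qquad(0\leq i\leq m).
\]
Then $t_m=1$, $\xi_m=w$ and $0\leq c_0\leq\dots\leq c_m=1-\theta$. We test $Bu_i$ against the vectors
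\[
e_0=\tau\xi_0,\qquad e_i=\tau\big((i+\alpha)\xi_i-(i+\alpha-1)\xi_{i-1}\big)\quad(i\geq1).
\]
Substitution shows that $Ju_i-u_i=e_i+\theta\Delta_i$, where
\[
\Delta_0=\xi_0-v,\qquad\Delta_1=\xi_1-(1-\alpha)v-\alpha\xi_0,\qquad\Delta_i=\xi_i-\xi_{i-1}\quad(i\geq2).
\]
Thus $-Bu_i=e_i+q(u_i)+\theta\Delta_i$, and so
\begin{equation}
\nm{Bu_i}^{2}\geq\nm{e_i}^{2}+2\ip{q(u_i)}{e_i}+2\theta\ip{\Delta_i}{e_i}.\label{b3}
\end{equation}
We estimate the weighted sums of the three terms in turn.

First, $\sum\omega_ie_i=(1-\theta)w$ and $\sum\omega_i=\mu$, so $\sum\omega_i\nm{e_i}^2\geq\tau(1-\theta)\nm{w}^2$.

Second, $\alpha e_0=c_0(Ju_0-x)$ and
\[
e_i=(c_i-c_{i-1})(Ju_i-x)+c_{i-1}(Ju_i-Ju_{i-1})\qquad(i\geq1).
\]
With $g_i=g(Ju_i)-g(x)$, the subgradient inequality gives $\alpha\ip{q(u_0)}{e_0}\geq c_0g_0$ and $\ip{q(u_i)}{e_i}\geq c_ig_i-c_{i-1}g_{i-1}$. Hence $\sum\omega_i\ip{q(u_i)}{e_i}\geq(1-\theta)(g(Sy)-g(x))$.

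Third, for $i\geq2$ we have $e_i=\tau(\xi_i+(i+\alpha-1)\Delta_i)$, so that
\[
\frac2\tau\ip{\Delta_i}{e_i}\geq\nm{\xi_i}^{2}-\nm{\xi_{i-1}}^{2}+\nm{\Delta_i}^{2}.
\]
For the first two indices, put $X=\xi_0-v$ and $Y=\xi_1-v$. Then
\begin{align*}
\frac2\tau\big(\alpha\ip{\Delta_0}{e_0}+\ip{\Delta_1}{e_1}\big)={}&\nm{\xi_1}^{2}-\nm{v}^{2}+(1+2\alpha)\nm{Y}^{2}\\
&-2\alpha(2+\alpha)\ip{X}{Y}+2\alpha(1+\alpha)\nm{X}^{2}\\
\geq{}&\nm{\xi_1}^{2}-\nm{v}^{2}+\tfrac34\nm{Y}^{2}.
\end{align*}
Here we minimized over $X$ and used $(2+\alpha)^2/(2+2\alpha)\leq9/4$. Since $w-v=Y+\sum_{i\geq2}\Delta_i$, we obtain
\[
2\sum_{i=0}^m\omega_i\ip{\Delta_i}{e_i}\geq\tau\Big(\nm{w}^{2}-\nm{v}^{2}+\frac{3}{4m}\nm{w-v}^{2}\Big).
\]
Together with \eqref{b3}, these three estimates prove \eqref{b2}.

Finally, \eqref{disp} gives $\mu^2r(y)^2\geq\nm{w-\theta v}^2\geq(1-\theta)(\nm{w}^2-\theta\nm{v}^2)$. Inserting this and \eqref{b2} in \eqref{b1}, we find
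\begin{align*}
\nm{y}^{2}-\nm{Sy}^{2}\geq{}&(1-\theta)K(\kappa)\big(\nm{w}^{2}-\theta\nm{v}^{2}\big)+\frac{3\kappa\theta\tau}{4m}\nm{w-v}^{2}\\
&+2\kappa(1-\theta)\big(g(Sy)-g(x)\big).
\end{align*}
The left side is nonnegative, so we may multiply the right side by $c/((1-\theta)K(\kappa))\in(0,1]$. This gives \eqref{P1} with $\Psi=2c\kappa g/K(\kappa)$, and \eqref{P2} follows from \eqref{b1}.

\textbf{Step 3: An energy inequality.} Below, $C$ denotes various constants independent of $n$. Put
\begin{gather*}
v_n=x_n-x_{n-1},\qquad a_n=v_{n+1}-(\theta_n/\theta)v_n,\qquad s_{n+1}=Sy_n,\\
d_n=f(z_n)-s_{n+1},\qquad\eta_{n+1}=x_{n+1}-s_{n+1}=\beta_nd_n,
\end{gather*}
and, for $n\geq2$, $\sigma_n=\nm{v_n}+\nm{v_{n-1}}+\nm{\eta_n}$. We add $\Psi$ to the energy used in \cite{aa,mfp}:
\[
W_n=\nm{x_n}^{2}-\theta_n\nm{x_{n-1}}^{2}+c\nm{v_n}^{2}+\Psi(s_n).
\]
The form $\nm{x}^2-\theta\nm{x-v}^2+c\nm{v}^2$ is positive definite, because $(1-\theta)(c-\theta)=2\theta^2>\theta^2$. Hence
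\begin{equation}
\nm{x_n}^{2}+\nm{v_n}^{2}\leq CW_n.\label{coer}
\end{equation}
Apply \eqref{P1} with $x=s_n$ and $y=y_n$, so that $v=(\theta_nv_n+\eta_n)/\theta$ and $w=v_{n+1}-\eta_{n+1}+\eta_n$. We have
\begin{gather*}
\nm{y_n}^{2}=(1+\theta_n)\nm{x_n}^{2}-\theta_n\nm{x_{n-1}}^{2}+\theta_n(1+\theta_n)\nm{v_n}^{2},\\
\nm{x_{n+1}}^{2}\leq\nm{s_{n+1}}^{2}+2\ip{\eta_{n+1}}{x_{n+1}},\qquad\theta_n(1+\theta_n)+c\theta\leq c.
\end{gather*}
Since $\theta_n\leq\theta_{n+1}\le\theta$, it follows that
\begin{align*}
W_{n+1}+\delta\nm{a_n}^{2}\leq{}&W_n+2\ip{\eta_{n+1}}{x_{n+1}}\\
&+C\big(\nm{\eta_n}+\nm{\eta_{n+1}}\big)\big(\nm{v_n}+\nm{v_{n+1}}+\nm{\eta_n}+\nm{\eta_{n+1}}\big).
\end{align*}
As $S$ is nonexpansive, $\nm{v_{n+1}}\leq\nm{y_n-y_{n-1}}+\nm{\eta_n}+\nm{\eta_{n+1}}\leq2\sigma_n+\nm{\eta_{n+1}}$. The last line of the display is therefore at most $C_1(\nm{\eta_n}\sigma_n+\nm{\eta_{n+1}}\sigma_{n+1})$ for a constant $C_1$. Setting $U_n=W_n+C_1\nm{\eta_n}\sigma_n$, we arrive at
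\begin{equation}
U_{n+1}+\delta\nm{a_n}^{2}\leq U_n+\beta_nT_n,\qquad T_n=2\ip{d_n}{x_{n+1}}+2C_1\nm{d_n}\sigma_{n+1}.\label{U}
\end{equation}
By \eqref{coer}, the quantities $\nm{y_n}$, $\nm{z_n}$, $\nm{d_n}$, $\nm{x_{n+1}}$ and $\sigma_{n+1}$ are at most $C(1+U_n)^{1/2}$. Thus $|T_n|\leq C(1+U_n)$.

\textbf{Step 4: Indices at which the energy is nearly maximal.} We use a variant of Maing\'e's subsequence technique \cite{ma}. Let $\ell=\limsup U_n$, and consider indices $n=n_j\to\infty$ and scales $R=R_j$ of the following kind.
\begin{itemize}
\item If $\ell=\infty$, then $U_{n+1}>\max_{2\leq i\leq n}U_i$ and $R=U_{n+1}^{1/2}\to\infty$.
\item If $\ell<\infty$, then $U_{n+1}\to\ell$ and $R=1$.
\end{itemize}
In both cases $U_{n+1}=O(R^2)$, and $U_{n-i}\leq U_{n+1}+o(R^2)$ for each fixed $i\geq0$.

Sum \eqref{U} from $n-i$ to $n$. Since $\beta_n\to0$, we get $a_{n-i}=o(R)$. Since $\theta_n\to\theta$, this gives $v_{n-i+1}-v_{n-i}=o(R)$ for each fixed $i$. Consequently
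\begin{equation}
(i+1)v_{n+1}=x_{n+1}-x_{n-i}+o(R).\label{window}
\end{equation}
By \eqref{coer}, $\limsup_j\nm{x_{n+1}-x_{n-i}}/R$ is bounded independently of $i$. As $i$ is arbitrary, $v_{n+1}=o(R)$.

It follows that $v_n$, $\sigma_{n+1}$ and $s_{n+1}-y_n$ are $o(R)$, and so $\nm{y_n}^2-\nm{s_{n+1}}^2=o(R^2)$. Now \eqref{P2} and the inequality $\nu r(z_n)^2\leq\nm{y_n}^2-\nm{s_{n+1}}^2$ from Lemma \ref{av}(i) give
\begin{equation}
r(z_n)=o(R),\qquad x_{n+1}-z_n=o(R),\qquad U_{n+1}=(1-\theta)\nm{z_n}^{2}+o(R^{2}).\label{small}
\end{equation}
Since $f$ is a $k$-contraction, we conclude that
\begin{equation}
T_n=2\ip{f(z_n)-z_n}{z_n}+o(R^{2})\leq-2(1-k)U_{n+1}+2\ip{f(0)}{z_n}+o(R^{2}).\label{T}
\end{equation}

\textbf{Step 5: Convergence.} If $\ell=\infty$, then \eqref{T} gives $T_{n_j}<0$ for large $j$. By \eqref{U}, this contradicts $U_{n_j+1}>U_{n_j}$. Hence $\ell<\infty$.

For (i), take $p$ to be the fixed point of the contraction $P^M_\Omega f$. After normalization, $\ip{f(0)}{z}\leq0$ for all $z\in\Omega$. By \eqref{small}, \eqref{T} and Lemma \ref{av}(ii), we have $\limsup T_{n_j}\leq-2(1-k)\ell$ whenever $U_{n_j+1}\to\ell$. Suppose that $\ell>0$. Then there are $\varepsilon>0$ and $n_0$ such that
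\[
n\geq n_0\ \text{ and }\ U_{n+1}\geq\ell-\varepsilon\quad\Longrightarrow\quad T_n\leq-\varepsilon.
\]
For such $n$, \eqref{U} gives $U_n\geq U_{n+1}+\varepsilon\beta_n\geq\ell-\varepsilon$. Backward induction yields $U_{n_0}\geq\varepsilon\sum_{i=n_0}^n\beta_i$. Since there are arbitrarily large such $n$, this contradicts $\sum\beta_n=\infty$. So $\ell=0$, and (i) follows from \eqref{coer}.

For (ii), let $p\in\Omega$ be arbitrary. Now $U_n$ is nonincreasing, so \eqref{small} holds along the whole sequence with $R=1$. Thus $r(z_n)\to0$, $x_{n+1}-z_n\to0$, and the distance from $z_n$ to $p$ converges. Lemma \ref{av}(ii) completes the proof.
\end{proof}

Planar linear examples, like the one used in continuous time in \cite{am}, show that neither bound can be improved. Part (c) below shows that the theorem fails if neither operator has a potential, since $1-\lambda/2$ is smaller than both $1$ and $2/\lambda-1$.

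\begin{theorem}\label{sharp}
Let $H=\mathbb{R}^2$, $M=I$, $f=0$, $\lambda\in(0,2)$ and $\theta_n\equiv\theta\in(0,1)$, and let $\beta_n\in[0,1)$ tend to $0$. Suppose that \eqref{cond} fails for one of the values
\[
\text{\rm(a) }\kappa=1,\qquad\text{\rm(b) }\kappa=2/\lambda-1,\qquad\text{\rm(c) }\kappa=1-\lambda/2.
\]
Then there are a linear monotone $A$, a linear $M$-cocoercive $B$ and initial points for which \eqref{alg} is unbounded. One can take $B=0$ in case (a) and $A=0$ in case (b).
\end{theorem}

\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$. For $\gamma\in[0,1]$ and small $t>0$, let $A$ and $B$ be multiplication by $\mathrm{i}(1-\gamma)t/\lambda$ and by $b=\mathrm{i}\gamma t/(\lambda+\mathrm{i}\gamma t)$. Then $A$ is skew, and $B$ is cocoercive because $\operatorname{Re}b=|b|^2$. The mappings $J$ and $S$ are multiplications by complex numbers, with
\[
\log J=-\mathrm{i}t-\tfrac12\kappa t^{2}+O(t^{3}),\qquad\log S=-\mathrm{i}\mu t-\tfrac12\mu^{2}K(\kappa)t^{2}+O(t^{3}),
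\]
where $\kappa=(1-\gamma)^2+(2/\lambda-1)\gamma^2$. The choices $\gamma=0,1,\lambda/2$ give the three cases.

The algorithm reads $x_{n+1}=(1-\beta_n)S((1+\theta)x_n-\theta x_{n-1})$. Its limiting characteristic equation is $\zeta^2=S((1+\theta)\zeta-\theta)$. For small $t$ it has a root $\zeta_1=e^{z}$ near $1$ and a root $\zeta_2$ near $\theta$, and
\[
\log S=z-\log\big(1+\theta(1-e^{-z})\big)=(1-\theta)z+\tfrac12\theta(1+\theta)z^{2}+O(z^{3}).
\]
Hence $z=-\mathrm{i}\mu t/(1-\theta)+O(t^2)$ and
\[
(1-\theta)\operatorname{Re}z=\frac{\mu^{2}t^{2}}{2}\Big(\frac{\theta(1+\theta)}{(1-\theta)^{2}}-K(\kappa)\Big)+O(t^{3}).
\]
Fix $t$ so small that $|\zeta_1|>1>|\zeta_2|$. In an eigenbasis, the transition matrices of the recursion tend to $\operatorname{diag}(\zeta_1,\zeta_2)$. From some index $n_0$ on, they preserve the cone $|X_1|\geq|X_2|$ and multiply $|X_1|$ on it by at least $(1+|\zeta_1|)/2$. All transition matrices are invertible, so some initial pair reaches a nonzero point of this cone at time $n_0$. Its orbit is unbounded.
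\end{proof}

For Algorithm \eqref{LP} with a gradient $B$, we can also treat all step sizes $\lambda>1$.

\begin{theorem}\label{long}
Let $\lambda>0$ and $\theta_n\equiv\theta\in(0,1)$. Algorithm \eqref{LP} converges weakly to a point of $\Omega$, for all initial points and all problems \eqref{inc} in which $B$ is the gradient of a convex function, if and only if
\begin{equation}
\theta\leq\frac13\qquad\text{and}\qquad\lambda<\frac{2(1+\theta)}{1+2\theta}.\label{region}
\end{equation}
\end{theorem}

\begin{proof}
The necessity of the second condition is a known scalar computation \cite[Example 10]{mfp}. If it fails, then for $A=0$ and $B=M=I$ the characteristic equation $\zeta^2=(1-\lambda)((1+\theta)\zeta-\theta)$ has a root $\zeta\leq-1$. The first condition is necessary by Theorem \ref{sharp}(a). Now assume \eqref{region} and normalize at $p\in\Omega$.

\textbf{Step 1: Four inequalities.} We combine inequalities between consecutive iterates, in the spirit of \cite{lrp}. Put $v_n=x_n-x_{n-1}$, $a_n=v_{n+1}-v_n$, $b_n=By_n$, $h_n=h(y_n)$ and $e_n=x_{n+1}-y_n=(1-\theta)v_n+a_n$. Then $-(e_n+b_n)\in Ax_{n+1}$ and $y_{n+1}-y_n=v_{n+1}+\theta a_n$. By monotonicity of $A$ and Lemma \ref{sm}, the following numbers are nonpositive:
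\begin{align*}
I_1&=2\ip{e_n+b_n}{x_{n+1}},\\
I_2&=2\ip{e_{n+1}-e_n+b_{n+1}-b_n}{v_{n+2}},\\
I_3&=\tfrac2\lambda\nm{b_n}^{2}-2\ip{b_n}{y_n},\\
I_4&=2(h_{n+1}-h_n)-2\ip{b_{n+1}}{v_{n+1}+\theta a_n}+\tfrac1\lambda\nm{b_{n+1}-b_n}^{2}.
\end{align*}
The form $\Lambda(x,x')=\nm{x}^2-\theta\nm{x'}^2+\frac{1+\theta}{2}\nm{x-x'}^2$ is positive definite, since $1-\theta^2>2\theta$. Expansion gives
\begin{equation}
2\ip{e_n}{x_{n+1}}=\Lambda(x_{n+1},x_n)-\Lambda(x_n,x_{n-1})+\tfrac{1-3\theta}{4}\nm{v_{n+1}+v_n}^{2}+\tfrac{1+\theta}{4}\nm{a_n}^{2}.\label{Lam}
\end{equation}
The same identity, with $v_{n+1}$ in place of $x_n$, expands $2\ip{e_{n+1}-e_n}{v_{n+2}}$. With $s=\theta(1-\theta)$ and $\omega=\frac12+s$ we obtain
\begin{equation}
0\geq I_1+\omega I_2+I_3+(1-\theta)I_4=V_{n+1}-V_n+\tfrac{1-3\theta}{4}\nm{v_{n+1}+v_n}^{2}+Q_n,\label{comb}
\end{equation}
where
\begin{align*}
G_n={}&\tfrac{1+\theta}{4}\nm{a_n}^{2}+2\ip{a_n}{b_n}+\tfrac2\lambda\nm{b_n}^{2},\\
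V_n={}&\Lambda(x_n,x_{n-1})+\omega\Lambda(v_{n+1},v_n)+2(1-\theta)h_n\\
&+2\ip{b_n}{\omega v_{n+1}-(1-\theta)v_n}-\tfrac12G_n,\\
Q_n={}&\tfrac12(G_n+G_{n+1})+\tfrac{\omega(1-3\theta)}{4}\nm{a_{n+1}+a_n}^{2}+\tfrac{\omega(1+\theta)}{4}\nm{a_{n+1}-a_n}^{2}\\
&+\tfrac{1-\theta}{\lambda}\nm{b_{n+1}-b_n}^{2}-2s\ip{a_n}{b_{n+1}}-2\omega\ip{a_{n+1}}{b_n}.
\end{align*}

\textbf{Step 2: A lower bound for $Q_n$.} Put $a^\pm=\frac{1+\theta}{2}(a_{n+1}\pm a_n)$ and $b^\pm=b_{n+1}\pm b_n$. Let $t=1-2\theta\in[\frac13,1)$ and $\varepsilon=2(1+\theta)/\lambda-(1+2\theta)>0$. Using $1-4s=t^2$ and $(1+2\theta)(3-2\theta)=3+4s$, we find
\begin{align*}
4(1+\theta)Q_n={}&(3+4s)\nm{a^-+b^-}^{2}+2\ip{a^+}{b^-}-2\ip{a^-}{b^+}\\
&+\Big(1+\frac{4\omega(1-3\theta)}{1+\theta}\Big)\nm{a^+}^{2}+2t^{2}\ip{a^+}{b^+}+(1+2\theta)\nm{b^+}^{2}\\
&+\varepsilon\nm{b^+}^{2}+\varepsilon(3-2\theta)\nm{b^-}^{2}.
\end{align*}
With $Z_n=2\nm{b_n}^2-\frac12(1+\theta)^2\nm{a_n}^2$,
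\begin{align*}
2\ip{a^+}{b^-}-2\ip{a^-}{b^+}&=Z_{n+1}-Z_n+2\ip{a^+-b^+}{a^-+b^-}\\
&\geq Z_{n+1}-Z_n-3\nm{a^-+b^-}^{2}-\tfrac13\nm{a^+-b^+}^{2}.
\end{align*}
Since $4\omega\geq2$, it follows that
\begin{align*}
4(1+\theta)Q_n-(Z_{n+1}-Z_n)\geq{}&4s\nm{a^-+b^-}^{2}+\varepsilon\nm{b^-}^{2}+\frac{8t}{3(1+\theta)}\nm{a^+}^{2}\\
&+2\Big(t^{2}+\frac13\Big)\ip{a^+}{b^+}+\frac{2(1+3\theta)}{3}\nm{b^+}^{2}.
\end{align*}
The right side is positive definite in $(a^+,a^-,b^+,b^-)$. Indeed, $(t-1)(t-\frac13)\leq0$ gives $t^2+\frac13\leq\frac43t$, and therefore
\[
\Big(t^{2}+\frac13\Big)^{2}<\frac{16t}{9}\leq\frac{8t}{3(1+\theta)}\cdot\frac{2(1+3\theta)}{3}.
\]
By \eqref{comb}, the energy $E_n=V_n+Z_n/(4+4\theta)$ satisfies, for some $\delta>0$,
\begin{equation}
E_{n+1}+\delta\big(\nm{a_n}^{2}+\nm{b_n}^{2}\big)\leq E_n.\label{E}
\end{equation}

\textbf{Step 3: The energy is nonnegative.} Fix $N\ge1$. We change the sequences for $n>N$ by setting $b_n=0$, $h_n=0$ and $x_{n+1}=(I+A)^{-1}y_n$. This leaves $E_N$ unchanged. All the inequalities $I_j\leq0$ remain true; in particular, $I_4\leq0$ at $n=N$ becomes $\nm{b_N}^2\leq2\lambda h_N$, which is Lemma \ref{sm}(iii). So \eqref{E} holds for the new sequences.

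For $n>N$, the inequality $I_1\leq0$ and \eqref{Lam} show that the new $\{x_n\}$ is bounded and that $a_n\to0$. As in \eqref{window}, this implies $v_n\to0$. The new energies therefore have a nonnegative limit, and \eqref{E} gives $E_N\geq0$.

\textbf{Step 4: Convergence.} We return to the original sequences. By \eqref{E} and Step 3, $E_n$ converges and $a_n,b_n\to0$. Hence $E_n\geq\Lambda(x_n,x_{n-1})-C(1+\nm{v_n})$, so $\{x_n\}$ is bounded, and again $v_n\to0$. Then $r(y_n)=\nm{e_n}\to0$ and $0\leq h_n\leq\ip{b_n}{y_n}\to0$, so that $E_n=(1-\theta)\nm{y_n}^2+o(1)$. Thus the distance from $y_n$ to every $p\in\Omega$ converges. Since $x_n-y_n\to0$, Lemma \ref{av}(ii) completes the proof.
\end{proof}

\section{Application to Convex Minimization Problem}

Consider the problem of minimizing $h+g$ over $H$, where $h$ is convex with an $L_h$-Lipschitz gradient and $g$ is proper, convex and lower semi-continuous. We assume that a minimizer exists, and take $A=\partial g$, $B=\nabla h$ and $M=L_hI$. Now both operators have a potential, and no bound other than $\theta<1$ remains. For Algorithm \eqref{LP} this is known; see \cite{jm}.

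\begin{corollary}\label{cvx}
In this setting, conclusions (i) and (ii) of Theorem \ref{main} hold for every $\lambda\in(0,1]$ and every $\theta\in(0,1)$.
\end{corollary}

\begin{proof}
It suffices to verify $(P_\theta)$. After normalization, $\Phi=h+g$ satisfies $\Phi\geq\Phi(0)=0$, and \cite[Lemma 2.3]{bt} states that
\[
\nm{Ju-x}^{2}+2\Phi(Ju)\leq\nm{u-x}^{2}+2\Phi(x)\qquad(u,x\in H).
\]
In particular $\Phi(Ju)\leq\Phi(u)$. For $u=J_\alpha y$, the choice $x=Jy$ gives $2\Phi(Ju)\leq2\Phi(Jy)+(1-\alpha)^2r(y)^2$. By \eqref{id}, for every $x$ with $\Phi(x)<\infty$,
\begin{align*}
\nm{u-x}^{2}&\leq\nm{y-x}^{2}-2\alpha\big(\Phi(Jy)-\Phi(x)\big)-\alpha(1-\alpha)r(y)^{2}\\
&\leq\nm{y-x}^{2}-2\alpha\big(\Phi(Ju)-\Phi(x)\big).
\end{align*}
Adding the inequalities for the $m$ remaining steps, we get
\[
\nm{Sy-x}^{2}+2\mu\Phi(Sy)\leq\nm{y-x}^{2}+2\mu\Phi(x).
\]
Choose $\gamma\in(c,c/\theta)$ and put $\Psi=2\gamma\mu\Phi$. The case $x=0$ gives \eqref{P2}. The general case gives $\gamma\nm{w}^2+\Psi(Sy)\leq\gamma\theta^2\nm{v}^2+\Psi(x)$. Together with $\nm{Sy}\leq\nm{y}$, this implies \eqref{P1} with $2\delta=\min\{\gamma-c,\,c\theta-\gamma\theta^2\}$.
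\end{proof}

The $l_1$-regularized deblurring experiments of \cite{ak} use $m=2$, $\alpha=1/2$, $\lambda=0.99$, and either $(\theta_n,\beta_n)=(\frac1{10},\frac1{10n})$ or $(\theta_n,\beta_n)=(\frac12,\frac1{2n})$. Corollary \ref{cvx} proves convergence in both cases without a summability assumption.

\section{Applications to Image Restoration Problem}

Total variation restoration leads to the problem
\begin{equation}
\min_{u\in X}\ \big\{h(u)+\rho\nm{Du}_1\big\},\qquad X=[0,1]^d,\label{tv}
\end{equation}
where $D:\mathbb{R}^d\to\mathbb{R}^{d'}$ is the discrete gradient and $\rho>0$. The data term $h$ is convex with an $L$-Lipschitz gradient, $L>0$. It need not be quadratic; the Huber loss of the blurring residual is an example.

Let $Y=[-\rho,\rho]^{d'}$, and let $N_X$ and $N_Y$ be the normal cones. The saddle points of $h(u)+\ip{Du}{\xi}$ on $X\times Y$ exist by compactness, and their first components solve \eqref{tv}. They are the zeros of $A+B$, where
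\[
A(u,\xi)=\big(N_Xu+D^T\xi\big)\times\big(N_Y\xi-Du\big),\qquad B(u,\xi)=(\nabla h(u),0).
\]
Here $B$ is a gradient, while $A$ has a skew part. Let $\tau,\sigma>0$ satisfy $\Gamma:=1/\tau-\sigma\nm{D}^2>0$, and put
\[
\lambda=\frac{L}{\Gamma},\qquad M=\lambda\begin{pmatrix}I/\tau&-D^T\\-D&I/\sigma\end{pmatrix}.
\]
The upper left block of $M^{-1}$ is $\lambda^{-1}(I/\tau-\sigma D^TD)^{-1}$, which has norm $1/L$. So $B$ is $M$-cocoercive. The mapping $J:(u,\xi)\mapsto(u^+,\xi^+)$ is the Condat--V\~u step \cite{condat,vu}:
\[
u^+=P_X\big(u-\tau(\nabla h(u)+D^T\xi)\big),\qquad\xi^+=P_Y\big(\xi+\sigma D(2u^+-u)\big).
\]
Theorems \ref{main} and \ref{long} now give the following result.

\begin{corollary}
Let $J$ be as above and $\theta_n\equiv\theta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\Gamma\geq L$ and \eqref{cond} holds with $\kappa=1$, then Algorithm \eqref{alg}, with $f$ and $\beta_n$ as in Theorem \ref{main}, converges to a saddle point.
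\item[(ii)] If $\theta\leq1/3$ and $\Gamma>\frac{1+2\theta}{2(1+\theta)}L$, then Algorithm \eqref{LP} converges to a saddle point.
\end{enumerate}
\end{corollary}

The corresponding condition in \cite[Theorem 5]{lorenz} is $\theta<1/3$ and $\Gamma>\frac{(1-\theta)^2}{2(1-3\theta)}L$. For $\theta=0.3$ it requires $\Gamma>2.45L$, while (ii) requires only $\Gamma>\frac{8}{13}L$.

Equality in \eqref{cond} holds at $\theta=2K/(1+2K+\sqrt{1+8K})$, where $K=K(\kappa)$. Table \ref{tab} lists some of these values. The column $B=\nabla h$ is the one that applies to \eqref{tv}.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{lcccc}
\hline
Algorithm & $\lambda$ & No potential & $B=\nabla h$ & $A=\partial g$\\ \hline
$m=1$, $\alpha=0$ \cite{lorenz} & $1$ & $0.236$ & $0.333$ & $0.333$\\
 & $1/2$ & $0.292$ & $0.333$ & $0.500$\\
$m=1$, $\alpha=1/2$ \cite{dixit} & $1$ & $0.221$ & $0.297$ & $0.297$\\
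 & $1/2$ & $0.263$ & $0.297$ & $0.447$\\
$m=2$, $\alpha=1/2$ \cite{ak} & $1$ & $0.151$ & $0.220$ & $0.220$\\
 & $1/2$ & $0.188$ & $0.220$ & $0.366$\\ \hline
\end{tabular}
\end{center}
\caption{Bounds on $\theta$, rounded to three decimals. The last two columns are the thresholds given by Theorems \ref{main} and \ref{sharp}. The column ``No potential'' is the necessary bound of Theorem \ref{sharp}(c).}
\label{tab}
\end{table}

\section{Conclusion}

For $\lambda\in(0,1]$, an operator with a convex potential does not affect the inertia threshold of Algorithm \eqref{alg}, whether it is used in the forward or in the backward step. The resulting bounds are sharp, include the endpoint, and replace the summability condition on the iterates. For the Lorenz--Pock algorithm with a gradient in the forward step, we obtained the complete region of admissible step sizes and inertial parameters. We have not determined this region for the other members of the family \eqref{alg} when $1<\lambda<2$.

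\end{document}
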